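# Interlacing approach to the first eigenvalue problem for regular graphs with a prescribed fraction of negative entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a random $K$-regular graph carrying independent signs of mean $\Delta$, the cavity method predicts the first eigenvalue $(K-1)\Delta+1/\Delta$ when $\Delta$ exceeds $\Delta_{\rm c}=1/\sqrt{K-1}$. We ask how small the first eigenvalue can be made when the graph is arbitrary and the signs are chosen freely, apart from their mean. For even $K\ge4$ and $\Delta_{\rm c}\le\Delta<1$, we prove that every $K$-regular graph has a signing whose first eigenvalue is below the cavity value and whose mean is within $4/K$ of $\Delta$. The mean is exactly $\Delta$ when $K(1-\Delta)/4$ is an integer. Related bounds hold for odd degrees and for bipartite graphs with prescribed row sums on one side. As $K\to\infty$, every $K$-regular graph has a signing with any feasible mean $\Delta\ge0$ and first eigenvalue at most $\max\{K\Delta,2\sqrt K\}+o(\sqrt K)$. This is optimal up to the error term among bounds valid for all such graphs.

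## 1. Introduction

The first (largest) eigenvalue of a matrix of signs on a graph appears in several fields. In computer science, it is the largest new eigenvalue of a two-fold cover of the graph, and keeping it small is a basic step in constructing expanders [1]. In physics, it gives the ground state energy of a spherical spin model with competing bonds [2]. The proportion of negative signs has a meaning in both settings: it measures the cut between the two sheets of the cover, or the concentration of antiferromagnetic bonds.

Kabashima, Takahashi and Watanabe [3] studied the dependence on this proportion by the cavity method. For a random $K$-regular graph with independent signs of mean $\Delta$, they predicted the first eigenvalue $2\sqrt{K-1}$ below $\Delta_{\rm c}=1/\sqrt{K-1}$, and

$$\Lambda_{\rm cav}(\Delta)=(K-1)\Delta+\frac1\Delta \tag{1}$$

above it. That analysis was extended to other random ensembles in [4,5].

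A separate line of research treats a fixed graph. Marcus, Spielman and Srivastava [6] proved that every $K$-regular graph has a signing with first eigenvalue at most $2\sqrt{K-1}$. Two-sided and algorithmic results with larger constants are given in [7–9]. These theorems do not prescribe the number of negative signs. Spectral rounding in the spirit of [10,11] produces a signing within $O(\sqrt K)$ in norm of $\Delta$ times the adjacency matrix. However, this leaves an error $O(\sqrt K)$ in the eigenvalue and an error $O(1/\sqrt K)$ in the mean, which are precisely the scales of the transition.

We therefore ask a question that, as far as we know, has not been examined. *On an arbitrary regular graph, can the cavity value be achieved with a prescribed mean sign, and how much better can one do?* We obtain three results.

- For even $K\ge4$ and $\Delta_{\rm c}\le\Delta<1$, every $K$-regular graph admits a first eigenvalue below (1), with an error less than $4/K$ in the mean. For odd $K\ge5$, the same holds when $1/\sqrt{K-2}\le\Delta<1$ (Theorem 1).
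- For bipartite graphs with $K\ge3$, the bound $2\sqrt{K-1}$ can be met while all row sums on one side are prescribed, provided that they have the parity of $K$ and modulus at most $\sqrt{2K}$ (Theorem 2).
- As $K\to\infty$, the best bound valid for all $K$-regular graphs, with exactly prescribed mean $\Delta\ge0$, is $\max\{K\Delta,2\sqrt K\}+o(\sqrt K)$ (Theorem 3).

For $\Delta=\mu/\sqrt K$, the last result replaces the value $(\mu+1/\mu)\sqrt K$ of (1) by $\max\{\mu,2\}\sqrt K$. The transition thus moves from $\mu=1$ to $\mu=2$.

Our main tool is the method of interlacing families [6,10]. We also use an expansion in spanning forests, which appears in fermionic form in [12] and as an identity for random determinants in [13]. The proof of Theorem 3 is guided by the regular block model [14], in which equal row sums make the planted vector an exact eigenvector. Its use of Grothendieck's inequality is in the spirit of [15].

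The next section defines the problem. Section 3 develops a scheme for selecting signs on a fixed graph, and section 4 applies it to three examples. Section 5 summarizes the results.

## 2. Model definition

Let $G=(V,E)$ be a simple $K$-regular graph with $N$ vertices and adjacency matrix $A$. A *signing* is a symmetric matrix $J$ with entries $\pm1$ on the edges and zero elsewhere. If $J$ has $m$ negative edges, its *bias* is the mean sign

$$b(J)=\frac{\mathbf 1^{\rm T}J\mathbf 1}{NK}=1-\frac{4m}{NK}.$$

We write $\Lambda(X)$ for the first eigenvalue of a symmetric matrix $X$. The operator norm is $\|\cdot\|$, and the Frobenius norm and inner product are $\|\cdot\|_{\rm F}$ and $\langle\cdot,\cdot\rangle$.

Call $\Delta\in[0,1]$ *feasible* if $(1-\Delta)NK/4$ is an integer. For feasible $\Delta$, define

$$\Lambda_*(G,\Delta)=\min\{\Lambda(J):\ b(J)=\Delta\}.$$

A *switching* replaces $J$ by $SJS$, where $S$ is a diagonal matrix of signs. It preserves the spectrum but generally changes the bias.

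There are two elementary lower bounds. The test vector $\mathbf 1$ gives

$$\Lambda_*(G,\Delta)\ge K\Delta. \tag{2}$$

If $G$ has girth at least $2\ell+2$, a ball of radius $\ell$ induces a tree, whose signs can be removed by switching. Radial test vectors then give

$$\Lambda_*(G,\Delta)\ge2\sqrt{K-1}\,\cos\frac{\pi}{\ell+2}. \tag{3}$$

Small errors in the bias will be corrected as follows.

**Lemma 1.** *Given a signing, a nonempty set $E'\subset E$ and an integer $0\le n\le|E'|$, one can reverse $n$ signs in $E'$ while changing $\Lambda$ by at most $2\lceil (K+1)n/|E'|\rceil$.*

*Proof.* By Vizing's theorem, $E'$ splits into $K+1$ matchings. The largest $d=\lceil (K+1)n/|E'|\rceil$ of them contain at least $n$ edges. Reversing $n$ of these edges changes the matrix by at most $2d$ in norm. ∎

## 3. Interlacing approach to first eigenvalue problem

### 3.1. Selection of signs in fixed graph

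With independent signs every signing has positive probability, so the mere existence of a good outcome says nothing about its bias. We therefore allow the signs around a vertex to be chosen jointly. All random variables below take finitely many values. We use two known facts.

- **(F1)** If $v_1,\dots,v_n$ are independent random vectors, then $\mathbb E\det(\lambda I-\sum_kv_kv_k^{\rm T})$ has only real zeros [10, Theorem 4.1 and Corollary 4.4].
- **(F2)** If all convex combinations of finitely many monic polynomials of the same degree have only real zeros, then the polynomials have a common interlacing [6, Lemma 4.5]. In particular, some number $\alpha$ lies between the second largest and the largest zero of each.

**Lemma 2.** *Let $X=X_0+\sum_{k=1}^n(a_ku_k^{\rm T}+u_ka_k^{\rm T})$, where the symmetric matrix $X_0$ and the vectors $a_k$ are fixed and the random vectors $u_k$ are independent. Then $\Psi(\lambda)=\mathbb E\det(\lambda I-X)$ has only real zeros. If $\lambda$ exceeds all of them, then*

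$$\mathbb E\big[\det(\lambda I-X)\,1_{\{\Lambda(X)<\lambda\}}\big]\ge\Psi(\lambda)>0. \tag{4}$$

*Proof.* For $s>0$, put $v_k=sa_k+u_k/s$. Then

$$X+s^{-2}\sum_ku_ku_k^{\rm T}=\Big(X_0-s^2\sum_ka_ka_k^{\rm T}\Big)+\sum_kv_kv_k^{\rm T}.$$

After a multiple of $I$ is added, the matrix in parentheses is a sum of deterministic matrices $vv^{\rm T}$. By (F1), the mean characteristic polynomial of the left side has only real zeros. Letting $s\to\infty$ proves the same for $\Psi$.

We prove (4) by induction on $n$, the case $n=0$ being trivial. Conditioning on $u_1$ writes $\Psi$ as an average of monic polynomials $f_j$. Every convex combination of these corresponds to some law of $u_1$, so (F2) applies.

Each $f_j(\alpha)$ is nonpositive. Hence $\Psi(\alpha)\le0$, and so $\alpha<\lambda$. Consequently, for each $j$, either all zeros of $f_j$ are below $\lambda$ or $f_j(\lambda)\le0$. Discard the terms of the second kind and apply the induction hypothesis to those of the first kind. ∎

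For $S\subset V$, let $\Psi_S$ be the mean characteristic polynomial of the principal submatrix on $S$, with $\Psi_\emptyset=1$.

**Lemma 3.** *Let $X$ be an $N\times N$ symmetric matrix with zero diagonal and independent centered entries above it. If $\tau>0$ and $\sum_j\mathbb EX_{ij}^2\le\tau$ for all $i$, then*
$$\mathbb P\big(\Lambda(X)<2\sqrt\tau\big)\ge2^{-N}.$$

*Proof.* Expanding the determinant gives the Heilmann–Lieb recursion [16]

$$\Psi_S=\lambda\Psi_{S\setminus i}-\sum_{j\in S\setminus i}\mathbb EX_{ij}^2\,\Psi_{S\setminus\{i,j\}}.$$

For $\lambda\ge2\sqrt\tau$, induction gives $\Psi_S/\Psi_{S\setminus i}\ge\sqrt\tau$, so $\Psi(\lambda)\ge\tau^{N/2}$. When $\Lambda(X)<\lambda$, Hadamard's inequality gives $\det(\lambda I-X)\le\lambda^N$. Now apply (4) at $\lambda=2\sqrt\tau$. ∎

A rounding statement follows by the bipartite doubling also used in [8]. Let $x$ be a symmetric matrix supported on $E$, with entries in $[-1,1]$ and $\sum_{j\sim i}(1-x_{ij}^2)\le\tau$ for all $i$. Then some signing satisfies

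$$\|J-x\|\le4\sqrt\tau. \tag{5}$$

Indeed, take independent signs with means $x_{ij}$, and let $U$ be the upper triangular part of $J-x$. Lemma 3 applies to $\begin{pmatrix}0&U\\U^{\rm T}&0\end{pmatrix}$, whose first eigenvalue is $\|U\|$.

### 3.2. Bound on zeros by cavity value

**Proposition 4.** *Let $0<\Delta<1$ and orient the edges of $G$. Suppose that the vectors of signs on the outgoing edges of different vertices are independent. Suppose also that*

$$|\mathbb EJ_e|\le\Delta,\qquad|\mathbb EJ_eJ_f|\le\Delta^2 \tag{6}$$

*for every edge $e$ and every two distinct edges $e,f$ leaving the same vertex. Then $\Lambda(J)<\Lambda_{\rm cav}(\Delta)$ with positive probability.*

*Proof.* The matrix $J$ has the form in Lemma 2, with $a_i$ the $i$th coordinate vector and $u_i$ the vector of outgoing signs at $i$. It therefore suffices to prove $\Psi_V(\lambda)>0$ for every $\lambda\ge\Lambda_{\rm cav}(\Delta)$. Fix such a $\lambda$.

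We first treat independent signs of mean $\Delta$, writing $\Phi_S$ for the corresponding polynomials. This step is the forest identity of [12,13] in our parametrization. Let $L$ be the Laplacian of the induced graph $G[S]$, and let $d_i$ be its degrees. Put

$$t=1/\Delta-\Delta>0,\qquad p_i=\lambda-\Delta d_i\ge t.$$

Each sign is $\Delta$ plus a centered variable of variance $t\Delta$. In the mean determinant, the centered variables survive only in transpositions. Hence

$$\Phi_S=\sum_M(-t\Delta)^{|M|}\det\big(\Delta L+{\rm diag}(p)\big)_{S\setminus V(M)},$$

where $M$ runs over the matchings of $G[S]$.

By the matrix-tree theorem [17], the last minor is a sum over spanning forests $F$ of $G[S]$ in which the vertices of $V(M)$ lie in distinct trees. The weight of $F$ is $\Delta^{|F|}$, multiplied by $\sum_{i\in T}p_i$ for every tree $T$ that avoids $V(M)$.

The map $(M,F)\mapsto F\cup M$ is a bijection onto the forests with at most one marked edge in each tree. A tree with $|T|$ vertices has $|T|-1$ edges that can be marked, so

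$$\Phi_S=\sum_F\Delta^{|F|}\prod_{T\in F}\Big(\sum_{i\in T}p_i-t(|T|-1)\Big)>0. \tag{7}$$

Here $F$ runs over all spanning forests of $G[S]$, and every factor in the product is at least $t$.

We return to the dependent signs. For a cycle $C$, let $w(C)=\mathbb E\prod_{e\in C}J_e$. Each vertex has at most two outgoing edges in $C$, so (6) gives $|w(C)|\le\Delta^{|C|}$. Vertex-disjoint cycles involve independent signs, and $J_e^2=1$. Expanding by the cycle of a permutation through $i$ therefore gives

$$\Psi_S=\lambda\Psi_{S\setminus i}-\sum_{j\in S,\,j\sim i}\Psi_{S\setminus\{i,j\}}-2\sum_{C\ni i}w(C)\Psi_{S\setminus C}, \tag{8}$$

where $C$ runs over cycles in $G[S]$. The same recursion holds for $\Phi_S$, with $\Delta^{|C|}$ in place of $w(C)$.

We claim that $\Psi_S/\Psi_{S\setminus i}\ge\Phi_S/\Phi_{S\setminus i}>0$. Assume this for smaller sets. Telescoping gives

$$0<\Psi_{S'}/\Psi_{S\setminus i}\le\Phi_{S'}/\Phi_{S\setminus i}\qquad(S'\subset S\setminus i).$$

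Divide (8) by $\Psi_{S\setminus i}$ and compare it term by term with the recursion for $\Phi_S$. This proves the claim, and hence $\Psi_V>0$. ∎

## 4. Application to three examples

### 4.1. Arbitrary graphs of a single degree

Fixing the number of negative outgoing edges at a vertex makes their signs negatively correlated. For even $K$, this correlation is compatible with (6) precisely when $\Delta\ge\Delta_{\rm c}$.

**Theorem 1.** *Let $G$ be any $K$-regular graph with $K\ge4$, and let $0<\Delta<1$ satisfy*

$$(2\lfloor K/2\rfloor-1)\Delta^2\ge1. \tag{9}$$

*(a) There is a signing with*
$$\Lambda(J)<(K-1)\Delta+1/\Delta,\qquad|b(J)-\Delta|<4/K.$$
*If $K$ is even and $K(1-\Delta)/4$ is an integer, one can take $b(J)=\Delta$.*

*(b) If $\Delta$ is feasible, then $\Lambda_*(G,\Delta)\le(K-1)\Delta+1/\Delta+24$.*

*Proof.* (a) Using Euler tours, orient $G$ so that every out-degree is $\lfloor K/2\rfloor$ or $\lceil K/2\rceil$. At a vertex of out-degree $k$, put $a=k(1-\Delta)/2$. Choose $n\in\{\lfloor a\rfloor,\lceil a\rceil\}$ with mean $a$, and make a uniformly chosen set of $n$ outgoing edges negative. Do this independently at all vertices. Every sign then has mean $\Delta$.

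Among integer-valued variables with mean $a$, the variable $n$ has the least variance. Comparison with a binomial variable shows that the outgoing sum $r=k-2n$ satisfies

$$k^2\Delta^2\le\mathbb Er^2\le k^2\Delta^2+k(1-\Delta^2).$$

By symmetry, $\mathbb EJ_eJ_f=(\mathbb Er^2-k)/(k(k-1))$ for distinct outgoing edges. Thus

$$\frac{k\Delta^2-1}{k-1}\le\mathbb EJ_eJ_f\le\Delta^2.$$

The left side is at least $-\Delta^2$ by (9), so Proposition 4 applies.

In every outcome, the number of negative edges differs from $(1-\Delta)NK/4$ by less than $N$. It equals that number when all the values $a$ are integers.

(b) Put $m=(1-\Delta)NK/4$ and $\Delta'=\Delta+4/K$. If $\Delta'<1$, apply (a) to $\Delta'$. Otherwise take all signs positive. In both cases, $\Lambda(J)\le\Lambda_{\rm cav}(\Delta)+4$ and the number of negative edges lies in $[m-2N,m]$.

At least $NK/4$ edges are positive. By Lemma 1, we can reach exactly $m$ negative edges at a cost of at most $2\lceil8(K+1)/K\rceil\le20$. ∎

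For instance, every $8$-regular graph has a signing with exactly a quarter of its edges negative and first eigenvalue below $11/2$.

Some tolerance is necessary for general $\Delta$. If $G$ has more components than negative edges, then $\Lambda(J)=K$, whereas $\Lambda_{\rm cav}(\Delta)<K$ in the range of the theorem.

### 4.2. Bipartite graphs with prescribed row sums

In a bipartite graph, all edges can be directed away from one side. This lets us prescribe entire row sums.

**Theorem 2.** *Let $G$ be a $K$-regular bipartite graph with sides $V_1,V_2$ and $K\ge3$, and let $\sqrt{2K}\le r<K$. For each $i\in V_1$, prescribe an integer $r_i\equiv K\pmod2$ with $|r_i|\le r$. Then some signing satisfies $\sum_jJ_{ij}=r_i$ for all $i\in V_1$, and*

$$\|J\|<r^2\sqrt{\frac{K-1}{K(r^2-K)}}. \tag{10}$$

*For $r=\sqrt{2K}$, the right side is $2\sqrt{K-1}$.*

*Proof.* Independently at each $i\in V_1$, choose a uniform vector of $K$ signs with sum $r_i$, and multiply it by a fair random sign. All means vanish, and the pair correlations at $i$ equal $(r_i^2-K)/(K(K-1))$.

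Condition (6) therefore holds with

$$\Delta^2=\frac{r^2-K}{K(K-1)}\ge\frac1{K-1}.$$

For this $\Delta$, the value $\Lambda_{\rm cav}(\Delta)$ is the right side of (10). Take the signing supplied by Proposition 4, and switch at each vertex of $V_1$ whose sum has the wrong sign. Since $G$ is bipartite, $\|J\|=\Lambda(J)$. ∎

### 4.3. Limit of large degrees

We now close the gap to the lower bounds (2) and (3).

**Theorem 3.** *For every $\varepsilon>0$ there is $K_0$ such that, for all $K\ge K_0$, all $K$-regular graphs $G$ and all feasible $\Delta\in[0,1]$,*

$$\Lambda_*(G,\Delta)\le\max\{K\Delta,\,2\sqrt K\}+\varepsilon\sqrt K. \tag{11}$$

*Consequently, if $K\to\infty$ and $\Delta\sqrt K\to\mu<\infty$, then $\Lambda_*/\sqrt K\to\max\{\mu,2\}$ along every sequence of graphs when $\mu\ge2$, and along every sequence of diverging girth when $\mu<2$.*

We will start from a nearly unbiased signing with first eigenvalue at most $2\sqrt K$. We then modify its entries slightly, so that the row sums move towards the common value $2\sqrt K$. Since $N$ is arbitrarily large compared with $K$, our estimates on this modification hold only on average over the vertices. A minimax argument turns them into an eigenvalue bound.

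Fix $g\in(1/2,1)$ and put $\lambda=g+1/g\in(2,5/2)$. Constants $C$ may depend on $g$. The notation $o(\cdot)$ refers to $K\to\infty$, uniformly in $G$ and in the test vectors. Note that $N>K$. Put $P=A/K$, and for a signing $J$ define

$$W=J/\sqrt K,\qquad D={\rm diag}(W\mathbf 1),\qquad Y=D-gP-g^{-1}I.$$

We use three standard inequalities. In them, $s$ is a vector of independent fair signs and $c_0,C_0>0$ are absolute constants.

- **Talagrand [18].** If $F$ is convex and $L$-Lipschitz, then $\mathbb P(|F(s)-\mathbb EF(s)|>t)\le C_0e^{-c_0t^2/L^2}$.
- **Hanson–Wright [19].** $\mathbb P(|s^{\rm T}Ms-{\rm tr}M|>t)\le2\exp(-c_0\min\{t^2/\|M\|_{\rm F}^2,\ t/\|M\|\})$.
- **Grothendieck [20].** For vectors $y_i$ of length at most one, $|\sum_{i,j}M_{ij}\,y_i\cdot y_j|\le2\max_{x,x'\in\{\pm1\}^N}|x^{\rm T}Mx'|$.

**Lemma 5.** *For large $K$, every $K$-regular graph has a signing with the following properties.*

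*(i) $\Lambda(W)\le2$.*

*(ii) $\sum_iD_{ii}^4\le15N$ and ${\rm tr}D=o(N)$.*

*(iii) Let $v,y$ be $N\times N$ matrices, with every row of $y$ of length at most $h$. Then $z=Py$ satisfies*

$$\langle v,(\lambda I-W)v\rangle\ge-2\langle v,Yz\rangle-\lambda\|z\|_{\rm F}^2-h^2\,o(N). \tag{12}$$

*Proof.* For any signing, obtain $W_0$ from $W$ by moving each eigenvalue to the nearest point of $[-2,2]$. Put

$$R=(\lambda I-W_0)^{-1},\qquad\rho=\|W-W_0\|_{\rm F}.$$

For a vector $z\in[-1,1]^N$, define $c=gPz+z/g$ and

$$T_z={\rm diag}(z)W-{\rm diag}(c),\qquad T_z^0={\rm diag}(z)W_0-{\rm diag}(c),\qquad Q_z=\langle T_z^0,RT_z^0\rangle.$$

Then $\|T_z^0\|\le5$, $\|T_z-T_z^0\|_{\rm F}\le\rho\le\sqrt N$ and $\|R\|\le1/(\lambda-2)$.

*Step 1: a cavity computation.* For independent fair signs, we claim that

$$\mathbb E\rho^2=o(N),\qquad\mathbb EQ_z=\lambda|z|^2+o(N). \tag{13}$$

Let $\widetilde W$ be the adjacency operator of the $K$-regular tree covering $G$, divided by $\sqrt K$. Its norm is less than $2$. For each $j\in V$, define a vector $\tilde t_j$ on the tree as follows. It equals $-c_j$ at one lift of $j$, equals $z_i/\sqrt K$ at the adjacent lift of each neighbor $i$, and vanishes elsewhere. For every fixed $k$,

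$$\mathbb E\langle T_z,W^kT_z\rangle=\sum_j\tilde t_j^{\,\rm T}\widetilde W^k\tilde t_j+O(N/K). \tag{14}$$

To see this, expand both sides in closed walks from $j$ of lengths $\ell\in\{k,k+1,k+2\}$. A walk has the same weight $O(K^{-\ell/2})$ on both sides. The left side retains the walks that use every edge an even number of times. The right side retains those among them whose lift is closed.

A walk in the difference has a cycle in its support and at most $\ell/2$ distinct edges. It thus visits at most $\ell/2-1$ vertices other than $j$. There are $O(K^{\ell/2-1})$ such walks, which proves (14).

The same count shows that the mean spectral measure of $W$ converges, with all its moments, to the semicircle law on $[-2,2]$. This gives $\mathbb E\rho^2=o(N)$. It also gives $\mathbb E\,{\rm tr}W^4\le CN$, and hence $\mathbb E\|T_zT_z^{\rm T}\|_{\rm F}^2\le CN$.

Let $p$ be a polynomial within $\delta$ of $1/(\lambda-x)$ on $[-2,2]$. Then $\mathbb E\|R-p(W)\|_{\rm F}^2\le(\delta^2+o(1))N$. Apply (14) to $p$, use the Cauchy–Schwarz inequality, and let $\delta\to0$ after $K\to\infty$. Since replacing $T_z$ by $T_z^0$ costs at most $C\sqrt N\rho$, we obtain

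$$\mathbb EQ_z=\sum_j\tilde t_j^{\,\rm T}(\lambda I-\widetilde W)^{-1}\tilde t_j+o(N).$$

Removing the lift of $j$ separates the tree into $K$ branches. The resolvent at the root of each branch is the smaller solution $g_K$ of $1/g_K=\lambda-(1-1/K)g_K$, and $g_K\to g$. By the Schur complement formula, the $j$th summand is

$$g_K\sum_iP_{ji}z_i^2+\frac{(g_K(Pz)_j-c_j)^2}{\lambda-g_K}=g\sum_iP_{ji}z_i^2+\frac{z_j^2}{g}+o(1).$$

Summing over $j$ proves (13).

*Step 2: imposing the eigenvalue bound.* Put $L=5/(\lambda-2)$, and define

$$F_z=\max_{\|U\|\le L}\big\{2\langle T_z,U\rangle-\langle U,(\lambda I-W)U\rangle\big\},$$

where $U$ ranges over real $N\times N$ matrices. As a function of $W$, this is a maximum of affine functions, each $(2L+L^2)\sqrt N$-Lipschitz in the Frobenius norm. If $W$ is replaced by $W_0$, the maximum is attained at $U=RT_z^0$ and equals $Q_z$. Therefore $|F_z-Q_z|\le C\sqrt N\rho$.

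The function $\rho$ is the distance from $W$ to a convex set, so it is convex and $1$-Lipschitz. The map from the edge signs to $W$ is linear and $\sqrt{2/K}$-Lipschitz. By Talagrand's inequality, each of the events

$$|F_z-\mathbb EF_z|>K^{-1/4}N,\qquad\rho>\mathbb E\rho+K^{-1/4}\sqrt N \tag{15}$$

has probability at most $C\exp(-N\sqrt K/C)$.

We next construct a net in $\mathcal Z=\{Px:x\in[-1,1]^N\}\subset[-1,1]^N$. Put $\eta=K^{-1/4}$. Since ${\rm tr}P^2=N/K$, at most $N/\sqrt K$ eigenvalues of $P$ exceed $\eta$ in modulus. Every point of $\mathcal Z$ is within $\eta\sqrt N$ of the span of their eigenvectors.

Choose a maximal set $\mathcal N\subset\mathcal Z$ whose projections onto this span are $\eta\sqrt N$-separated. Every point of $\mathcal Z$ is then within $3\eta\sqrt N$ of $\mathcal N$, and a volume comparison gives

$$|\mathcal N|\le(3/\eta)^{N/\sqrt K}. \tag{16}$$

For large $K$, the union of the events (15) over $z\in\mathcal N$ has probability less than $2^{-N}$. By Lemma 3 with $\tau=1$, we can therefore fix a signing such that

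$$\Lambda(W)\le2,\qquad\rho=o(\sqrt N),\qquad Q_z=\lambda|z|^2+o(N)\quad(z\in\mathcal N).$$

*Step 3: random switching.* Switch this signing by $S={\rm diag}(s)$, with $s$ uniform, and mark the resulting matrices with a prime. We have $R'=SRS$, $D'_{ii}=s_i(Ws)_i$ and $SY'z=T_zs$. Hence

$$z^{\rm T}Y'R'Y'z=(T_zs)^{\rm T}R(T_zs).$$

The matrix $(T_z^0)^{\rm T}RT_z^0$ has norm at most $C$ and trace $Q_z$. By the Hanson–Wright inequality,

$$\mathbb P\big(|(T_z^0s)^{\rm T}R(T_z^0s)-Q_z|>K^{-1/8}N\big)\le2\exp(-NK^{-1/4}/C).$$

By (16), the probability that this happens for some $z\in\mathcal N$ is $o(1)$. Moreover,

$$\mathbb E|(W-W_0)s|^2=\rho^2,\qquad\mathbb E\sum_i(Ws)_i^4\le3N,\qquad\mathbb E(s^{\rm T}Ws)^2=2N.$$

With probability at least $2/5$, none of these three variables exceeds five times its mean. Fix $s$ satisfying all these conditions.

The switched signing satisfies (i) and (ii). Since $|(T_z-T_z^0)s|=o(\sqrt N)$, it also satisfies

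$$z^{\rm T}(Y'R'Y'-\lambda I)z=o(N) \tag{17}$$

for all $z\in\mathcal N$.

For any $z\in\mathcal Z$, take a nearest $\bar z\in\mathcal N$. Then $\sum_i(z_i-\bar z_i)^4\le36\eta^2N$. By (ii) and Hölder's inequality, $|Y'(z-\bar z)|=o(\sqrt N)$ and $|Y'z|\le C\sqrt N$. Thus (17) holds throughout $\mathcal Z$.

*Step 4: matrix-valued test vectors.* Drop the primes and put $M=P(YRY-\lambda I)P$. By (17) and polarization, $x^{\rm T}Mx'=o(N)$ for all $x,x'\in\{\pm1\}^N$. For $y$ and $z$ as in (iii), Grothendieck's inequality gives

$$\langle Yz,RYz\rangle\le\lambda\|z\|_{\rm F}^2+h^2o(N).$$

By (i), the matrix $W_0-W$ is positive semidefinite. Completing the square, we obtain

$$\langle v,(\lambda I-W)v\rangle\ge\langle v,R^{-1}v\rangle\ge-2\langle v,Yz\rangle-\langle Yz,RYz\rangle.$$

These two inequalities prove (12). ∎

The next lemma supplies the modification that raises the bias.

**Lemma 6.** *Let $0<\varepsilon<1/2$, choose $g$ with $2/g<2+\varepsilon/2$, and take $W$ from Lemma 5. For large $K$, there is a symmetric matrix $B$ supported on $E$ such that*

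$$|B_{ij}|\le3K^{-3/4},\qquad\mathbf 1^{\rm T}B\mathbf 1\ge(2-\varepsilon)N,\qquad\Lambda(W+B)\le2+\varepsilon.$$

*Proof.* Let $\mathcal B$ be the compact convex set of symmetric matrices supported on $E$ that satisfy the first two conditions. By the minimax theorem, it suffices to find, for each positive semidefinite $X$ of trace $N$, some $B\in\mathcal B$ with

$$\langle X,W+B\rangle\le(2+\varepsilon)N.$$

Write $X=vv^{\rm T}$ and let $v_i$ be the rows of $v$, so that $\sum_i|v_i|^2=N$. Put $q=10/\varepsilon$. There is a level $h\in[q,qe^q]$ such that

$$\sum_{i,j:\ |v_i|\le h<|v_j|}(P^2)_{ij}|v_i||v_j|\le N/q. \tag{18}$$

Indeed, choose $\log h$ uniformly. For $0<a<b$, the probability that $a\le h<b$ is at most $\log(b/a)/q$, and $ab\log(b/a)\le b^2$. Since $P^2$ is doubly stochastic, (18) holds on average.

Let $\phi$ be the diagonal projection onto $\{i:|v_i|\le h\}$. Put $y=\phi v$ and $z=Py$. The rows of $z$ have length at most $h$, and $\|z\|_{\rm F}^2\le N$. By (18),

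$$\langle v,Pz\rangle=\|z\|_{\rm F}^2+\langle\phi v,P^2(I-\phi)v\rangle\ge\|z\|_{\rm F}^2-N/q.$$

Substituting this and the definition of $Y$ into (12) gives

$$\langle v,Wv\rangle+2\langle v,(g^{-1}I-D)z\rangle\le\lambda N+(\lambda-2g)\|z\|_{\rm F}^2+\frac{2N}q+o(N)\le\Big(\frac2g+\frac2q+o(1)\Big)N. \tag{19}$$

Obtain $\widehat D$ from $D$ by setting to zero the entries of modulus greater than $K^{1/4}$. By Lemma 5(ii), $\|D-\widehat D\|_{\rm F}^2\le15N/\sqrt K$. Since the rows of $z$ are bounded by $qe^q$, replacing $D$ by $\widehat D$ in (19) costs only $o(N)$.

Now set

$$H=g^{-1}I-\widehat D,\qquad B=HP\phi+\phi PH.$$

Then (19) gives $\langle X,W+B\rangle\le(2+\varepsilon)N$ for large $K$, uniformly in $X$.

It remains to check that $B\in\mathcal B$. It is supported on $E$, and its entries are bounded by $2(2+K^{1/4})/K\le3K^{-3/4}$. Also,

$$|H\mathbf 1|\le4\sqrt N,\qquad{\rm tr}H\ge N-o(N),\qquad|(I-\phi)\mathbf 1|\le\sqrt N/q.$$

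Therefore, for large $K$,

$$\mathbf 1^{\rm T}B\mathbf 1=2\,{\rm tr}H-2(H\mathbf 1)^{\rm T}P(I-\phi)\mathbf 1\ge\big(2-8/q-o(1)\big)N\ge(2-\varepsilon)N.\qquad∎$$

*Proof of Theorem 3.* We may assume $\varepsilon<1/2$, and it suffices to prove (11) with $3\varepsilon$ in place of $\varepsilon$. Put $\mu=\Delta\sqrt K$. The case $\Delta=1$ is trivial. If $\Delta<1$ and $\mu>1/\varepsilon$, then (9) holds, and Theorem 1(b) gives $\Lambda_*\le K\Delta+\varepsilon\sqrt K+24$.

Suppose that $\mu\le1/\varepsilon$. Take $W$ and $B$ from Lemma 6, put $\beta=\mathbf 1^{\rm T}B\mathbf 1/N\ge2-\varepsilon$, and define

$$W_1=W+\min\{1,\mu/\beta\}\,B+\max\{0,\mu-\beta\}\,P.$$

The first two terms form a convex combination of $W$ and $W+B$. Hence

$$\Lambda(W_1)\le\max\{\mu,2\}+2\varepsilon,\qquad\mathbf 1^{\rm T}W_1\mathbf 1=(\mu+o(1))N.$$

For large $K$, every edge entry of $\sqrt KW_1$ is within $\delta=4K^{-1/4}$ of $\pm1$. The matrix $x=\sqrt KW_1/(1+\delta)$ therefore has entries in $[-1,1]$, with $1-x_{ij}^2\le4\delta$ on the edges. By (5), some signing $J_1$ satisfies

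$$\|J_1-x\|\le8\sqrt{\delta K}=o(\sqrt K).$$

It follows that

$$\Lambda(J_1)\le\big(\max\{\mu,2\}+2\varepsilon+o(1)\big)\sqrt K,\qquad\mathbf 1^{\rm T}J_1\mathbf 1=NK\Delta+o(N\sqrt K).$$

The number of negative edges of $J_1$ thus differs from the required number by $o(N\sqrt K)$. Each sign occupies a fraction $1/2+o(1)$ of the edges. Lemma 1 corrects the number at a cost $o(\sqrt K)$, which proves (11). The limits in the theorem follow from (2) and (3). ∎

## 5. Summary

We examined the least first eigenvalue that a regular graph admits when the mean of its signs is prescribed. Under condition (9), which for even degree is $\Delta\ge\Delta_{\rm c}$, the cavity value predicted for random graphs is an upper bound on every regular graph, within the tolerances of Theorem 1. For large degrees, the optimal bound over all regular graphs is $\max\{K\Delta,2\sqrt K\}+o(\sqrt K)$. A suitable choice of signs therefore keeps the first eigenvalue below $(2+o(1))\sqrt K$ up to twice the critical bias of independent signs.

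The proofs establish existence and do not give an efficient algorithm. For non-bipartite graphs they control only the upper end of the spectrum. We do not know whether the error in Theorem 3 can be reduced to an absolute constant. It would also be interesting to determine the optimum for graphs with several different degrees.

## References

[1] Bilu Y and Linial N 2006 *Combinatorica* **26** 495

[2] Kosterlitz J M, Thouless D J and Jones R C 1976 *Phys. Rev. Lett.* **36** 1217

[3] Kabashima Y, Takahashi H and Watanabe O 2010 arXiv:1001.3935

[4] Kabashima Y and Takahashi H 2012 arXiv:1204.5534

[5] Susca V A R, Vivo P and Kühn R 2019 arXiv:1903.09852

[6] Marcus A W, Spielman D A and Srivastava N 2015 *Ann. Math.* **182** 307

[7] Ravichandran M and Srivastava N 2017 arXiv:1706.03737

[8] Huang Z 2026 arXiv:2609.17551

[9] Jadbabaie A, Saberi A and Sra S 2026 arXiv:2609.23855

[10] Marcus A W, Spielman D A and Srivastava N 2015 *Ann. Math.* **182** 327

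[11] Kyng R, Luh K and Song Z 2020 *Adv. Math.* **375** 107366

[12] Caracciolo S, Jacobsen J L, Saleur H, Sokal A D and Sportiello A 2004 *Phys. Rev. Lett.* **93** 080601

[13] *Random cluster model on locally tree-like graphs for all non-negative $q,w$* 2026 arXiv:2612.19358

[14] Brito G, Dumitriu I, Ganguly S, Hoffman C and Tran L V 2016 Recovery and rigidity in a regular stochastic block model *Proc. 27th ACM–SIAM Symp. on Discrete Algorithms*

[15] Guédon O and Vershynin R 2016 *Probab. Theory Relat. Fields* **165** 1025

[16] Heilmann O J and Lieb E H 1972 *Commun. Math. Phys.* **25** 190

[17] Chaiken S 1982 *SIAM J. Algebraic Discrete Methods* **3** 319

[18] Talagrand M 1995 *Publ. Math. IHÉS* **81** 73

[19] Rudelson M and Vershynin R 2013 *Electron. Commun. Probab.* **18** no. 82

[20] Pisier G 2012 *Bull. Amer. Math. Soc.* **49** 237
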